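# Hardness of Learning Restricted Boltzmann Machines with Observed Degree Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresler and Buhai showed that a Restricted Boltzmann Machine (RBM) with $n$ observed variables can be learned in time $\tilde O(n^{2^s+1})$, where $s$ bounds the number of latent variables connected to the neighborhood of an observed variable. We ask whether it would suffice to bound the number of latent variables connected to the observed variable itself. The answer is no, already when that number is two. We construct RBMs on $O(k)$ observed variables that are exactly $k$-wise independent, in which a variable of degree two depends on the others. Finding the neighborhood of such a variable, or predicting it, therefore has statistical query complexity $n^{\Omega(d)}$, where $d$ is the maximum latent degree. The bound for prediction persists when every observed variable has degree at most two and the width is $O(d\log n)$. With larger weights, no polynomial-time algorithm of any kind can make good predictions at observed degree two, assuming that Learning With Errors is hard for a superpolynomial modulus.

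## 1 Introduction

### 1.1 Background

An RBM is an Ising model on a bipartite graph, with one side observed and the other latent. Summing out the latent side leaves a Markov Random Field (MRF) on the $n$ observed variables. Its order is at most the maximum degree $d$ of a latent variable, so general algorithms for MRFs [12, 15] recover its graph in time $\tilde O(n^d)$. Here $\tilde O$ hides logarithms and factors independent of $n$. Since RBMs can encode noisy parities [5], an exponent of $\Omega(d)$ is believed to be necessary in general.

Faster algorithms need further assumptions. Ferromagnetic RBMs can be learned in time $\tilde O(n^2)$ [5]. Goel, Klivans and Koehler [11] obtain an exponent governed by the size of the weights and the desired accuracy. Bresler and Buhai [4] obtain one governed by sparsity. Let $s_u$ be the number of latent variables connected to the MRF neighborhood of an observed variable $u$, and let $s=\max_u s_u$. Their algorithm finds the neighborhood of $u$ by searching over sets of $2^{s_u}$ variables. They also give a version that predicts $X_u$ from the other variables, with no assumption on the smallest potential of the MRF.

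The parameter $s_u$ counts latent variables up to three steps away from $u$. A simpler parameter is the degree $\Delta_u$, the number of latent variables adjacent to $u$. As remarked in [4], a bound on $s$ also bounds the observed degrees. There are two reasons to hope that the degree is what matters. The conditional law of $X_u$ involves only its own latent neighbors. Moreover, the known hard instances represent a parity on $k$ bits using observed degrees that grow with $k$ [5, 11, 17]. This leads to our question:

*Can the assumption of sparse latent variables be weakened to a bound on observed degrees?*

### 1.2 Contributions

We prove three lower bounds, all at degree two.

The first (Theorem 5) is in the regime of [4], where every parameter except $n$ is constant. A statistical query (SQ) algorithm that finds the neighborhood of a variable with $\Delta_u=2$, or predicts it, has complexity $n^{\Omega(d)}$. Thus $s_u$ cannot be replaced by any function of $\Delta_u$, and the exponent of general MRF algorithms is optimal up to a constant factor. In contrast, a variable with $\Delta_u=1$ can be predicted in time $\tilde O(n)$.

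The second (Theorem 12) gives the same bound for prediction when every observed variable has degree at most two. The width of the RBM is then $O(d\log n)$. The width alone does not explain the hardness: we observe that the structural result of [4] yields a prediction algorithm whose cost is independent of the width (Theorem 6).

The third (Theorem 14) applies to all algorithms. If Learning With Errors (LWE) is hard for a superpolynomial modulus $q$, then RBMs with observed degree two and width $q^{O(1)}$ cannot be predicted in polynomial time.

The conditional mean of a variable of degree two is a neural network with two hidden units. Earlier representation-independent lower bounds for such networks, and for intersections of halfspaces, need a growing number of units. Klivans and Sherstov [16] use $n^{\Omega(1)}$ units. Daniely and Vardi [7] use $\omega(1)$, assuming local pseudorandom generators. Tiegel [22] uses $\omega(\log\log n)$ under lattice assumptions and $\omega(1)$ for SQ algorithms. A single halfspace is hard when an adversary controls the label noise [8, 9]. We know of no earlier superpolynomial bound of this kind for a constant number of units when the labels follow the network's own conditional law. Our instances need their labels to be random, so they do not apply to noiseless intersections of two halfspaces, for which there has been recent algorithmic progress [1, 23].

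We note the limits of these results. Theorem 5 bounds only the degree of $u$, while Theorems 12 and 14 let the width grow. We prove no lower bound for the case in which all observed degrees equal two and the width is also constant. We also do not address the best dependence of the exponent on $s$.

### 1.3 Overview of structural result

Both SQ bounds come from the following example.

**Theorem 1** (Informal version of Theorem 4). *For every $k$ there is an RBM with $O(k)$ observed variables, any $k$ of which are independent, in which a variable with two latent neighbors is not independent of the rest.*

With two latent neighbors, the sign of the conditional mean of $X_u$ can be an intersection of two halfspaces. By results of Sherstov [20, 21], such a sign can be uncorrelated with every low-degree polynomial under a suitable distribution. This is not yet enough. The neighbors of $u$ would be correlated with each other, and a learner could find them without looking at $X_u$.

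We therefore place the corner where the two hyperplanes meet far in the tail of the uniform distribution. On typical inputs both latent variables are saturated, and $X_u$ is almost a fair coin. The typical inputs can then be reweighted to restore $k$-wise independence while creating very little correlation with $X_u$. Hiding the hard part of a distribution in a region of small mass is an idea also used in [8].

The remaining difficulty is that very little correlation is still too much. The weights are fixed while $n$ grows, so any nonzero correlation would be detected. We show that no nonzero low-degree polynomial agrees even weakly with the sign near the corner. By duality, the corner can then cancel every sufficiently small correlation exactly.

## 2 Preliminaries and notation

We write $\chi_S(x)=\prod_{i\in S}x_i$, and $\hat\phi(S)$ for the Fourier coefficients of a function $\phi$ on $\{-1,1\}^n$. A distribution is *$k$-wise uniform* if $\mathbb E\chi_S=0$ for $1\le|S|\le k$.

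**Definition 2.** An *RBM* has observed variables $X\in\{-1,1\}^n$ and latent variables $Y\in\{-1,1\}^m$, with
$$\mathbb P(X=x,Y=y)\propto\exp(x^TJy+h^Tx+g^Ty).$$

Observed variable $i$ and latent variable $j$ are adjacent if $J_{ij}\ne0$. The *width* $\beta^*$ is the maximum, over all variables, of the sum of the absolute values of the variable's field and interactions.

Expand $\log\mathbb P(X=x)$ as a multilinear polynomial. The *MRF neighborhood* $\Gamma(u)$ consists of the other variables that share a monomial with $u$. We write $D=\max_u|\Gamma(u)|$, and $\alpha$ for the smallest absolute value of a nonzero coefficient of a nonconstant monomial.

Summing out $Y_j$ gives the factor $2\cosh(g_j+\sum_iJ_{ij}x_i)$. Hence, as in [11], the conditional mean of $X_u$ given the other observed variables is
$$\mu_u(x)=\tanh\Big(h_u+\sum_j\psi_{J_{uj}}(L_j(x))\Big),\qquad \psi_c(t)=\frac12\log\frac{\cosh(t+c)}{\cosh(t-c)},\tag{1}$$
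where $L_j(x)=g_j+\sum_{i\neq u}J_{ij}x_i$.

We use two facts about representation. First, if $L$ is affine, a factor $1+e^{L}=2e^{L/2}\cosh(L/2)$ costs one latent variable and a change of fields. Second, every strictly positive distribution on $\{-1,1\}^r$ is exactly the observed marginal of some RBM [5].

A *predictor* $\hat\mu$ is a $[-1,1]$-valued function of the observed variables other than $u$. Its *error* is $\mathbb E(\mu_u-\hat\mu)^2$, which is the prediction error of [4] up to a factor of four. Expanding the square gives
$$\mathbb E(\mu_u-\hat\mu)^2\ \ge\ \mathbb E\mu_u^2-2\,\mathbb E[X_u\hat\mu].\tag{2}$$

**Definition 3** ([14]). An *SQ algorithm* makes $Q\geq1$ adaptive queries $\phi:\{-1,1\}^n\to[-1,1]$. Each is answered by an arbitrary number within the *tolerance* $\tau\le1$ of $\mathbb E\phi(X)$. We measure its complexity by $Q/\tau^2$.

The algorithms of [4, 12] use their samples only to estimate such expectations.

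## 3 Learning a variable with two latent neighbors

We first state the structural result, which is proved in Section 4.

**Theorem 4.** *For every $k\ge1$ there is an RBM with observed variables $(V,X_u)$, where $V\in\{-1,1\}^r$ and $r=O(k)$, such that:*

1. *$\Delta_u=2$ and $\mu_u\not\equiv0$;*
2. *$V$ is $k$-wise uniform;*
3. *$\mathbb E[X_u\chi_S(V)]=0$ for all $|S|\le k$.*

Since $\mathbb EX_u=0$ and $\mu_u\not\equiv0$, the neighborhood $\Gamma(u)$ is nonempty. Yet $X_u$ has zero mutual information with every set of $k$ other variables, so the search in [4] would stop at the empty set unless it used sets of size $\Omega(d)$. The argument used for parities [3] extends this failure to all SQ algorithms.

**Theorem 5.** *For every $k\geq1$ there is an $\epsilon>0$ and, for all large $n$, a family of RBMs on $n$ observed variables with the following properties. They have $\Delta_u=2$ and $d=O(k)$, and $m,D,\alpha,\beta^*$ do not depend on $n$. Any SQ algorithm that finds $\Gamma(u)$, or predicts $X_u$ with error $\epsilon$, with probability at least $1/2$ on every member has*
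$$Q/\tau^2=\Omega_k(n^{k+1}).$$

*Proof.* Let $u=n$, and let $\iota:[r]\to[n-1]$ be a uniformly random injection. Let $P_\iota$ be the RBM of Theorem 4 with $V$ placed at the positions $\iota([r])$. The other variables are isolated and have no fields. Let $\mathcal U$ be the uniform distribution. For any query $\phi$,
$$\mathbb E_{P_\iota}\phi-\mathbb E_{\mathcal U}\phi=\sum_{S\subseteq[r],\,|S|>k}\Big(\mathbb E[\chi_S(V)]\,\hat\phi(\iota S)+\mathbb E[X_u\chi_S(V)]\,\hat\phi(\iota S\cup\{u\})\Big).$$
The set $\iota S$ is uniform among sets of its size. By Parseval's identity, for $n>2r$ each of the at most $2^{r+1}$ terms has second moment at most $1/\binom{n-1}{k+1}$. Therefore
$$\mathbb P_\iota\big(|\mathbb E_{P_\iota}\phi-\mathbb E_{\mathcal U}\phi|>\tau\big)\le\frac{4^{r+1}}{\tau^2\binom{n-1}{k+1}}.\tag{3}$$

Fix the algorithm's coins and answer each query with its expectation under $\mathcal U$. The resulting queries and output do not depend on $\iota$. If $Q/\tau^2\le c_kn^{k+1}$ for a small enough $c_k>0$, then by (3) all these answers are valid for $P_\iota$ with probability at least $0.9$.

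A fixed set equals $\Gamma(u)$ with probability at most $1/(n-1)$. For prediction, put $\epsilon=\mathbb E\mu_u^2/4$. For a fixed predictor, the function $x_u\hat\mu(x)$ has mean zero under $\mathcal U$. By (3), $\mathbb E_{P_\iota}[X_u\hat\mu]\le\epsilon$ with probability $1-o(1)$, and then (2) shows that the error is at least $2\epsilon$. In both cases the algorithm succeeds with probability at most $0.1+o(1)$. ∎

For comparison, we record two upper bounds, proved in Appendix B. The first shows that two is the smallest hard degree. The second shows that sparse latent variables make prediction easy at every width.

**Theorem 6.** *With probability $1-\omega$, the variable $X_u$ can be predicted with error $\epsilon$ from $C\log(n/\omega)$ samples in time $Cn^K\log(n/\omega)$, where:*

- *(a) if $\Delta_u\le1$, one may take $K=1$ and $C=C(\beta^*,\epsilon)$;*
- *(b) in general, one may take $K=2^{s_u}$ and $C=C(s_u,D,\epsilon)$.*

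## 4 Proof of structural result

The lemmas of this section are proved in Appendix A. Fix $k$. For nonzero $a,b$, let $F(a,b)=-1$ if both are positive, and $F(a,b)=1$ otherwise.

The first lemma extends Sherstov's lower bound [20] from strict to weak sign agreement.

**Lemma 7.** *There is an integer $R$ with $k<R\le2^{O(k)}$ such that the following holds for $\mathcal A=\{\pm1,\dots,\pm R\}$. If $p(a,b)$ has degree at most $k$ and $Fp\ge0$ on $\mathcal A^2$, then $p=0$.*

To generate the exponentially large range $\mathcal A$ from $O(k)$ bits, we use the random modular weights of [21]. We need the following form of that argument, with full supports. Fix a prime $M$ with $R<M\le2R$.

**Lemma 8.** *There are $N=O(k)$, with $N\ge3k$, and $w\in\{0,\dots,M-1\}^N$ such that, for every integer $a$, the set*
$$\mathcal X_a=\{x\in\{-1,1\}^N:\ w\cdot x\equiv a \pmod M\}$$
*has two properties. It is exactly the support of a $k$-wise uniform distribution, and no nonzero function of degree at most $k$ vanishes on it.*

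Let $v=(x,z,x',z')$, where $x,x'\in\{-1,1\}^N$ and $z,z'\in\{-1,1\}^{12N}$. Thus $v$ has $r=26N$ coordinates. Writing $|z|$ for the number of entries equal to $1$, define the affine functions
$$a(v)=w\cdot x+M(|z|-N),\qquad b(v)=-w\cdot x'-M(|z'|-N).$$
The *corner* and the *bulk* are
$$\mathcal C=\{v:a(v),b(v)\in\mathcal A\},\qquad\mathcal B=\{v:|z|,|z'|\ge3N\}.$$
On $\mathcal C$ we abbreviate $F(a(v),b(v))$ to $F$.

Let $\mathcal P$ be the space of functions of $v$ that have degree at most $k$ and are invariant under permuting $z$ and permuting $z'$. Let $\mathcal P_0$ be its subspace of functions with uniform mean zero.

**Lemma 9.** *There is a $c>0$ such that, for all $p\in\mathcal P$ and $p'\in\mathcal P_0$,*
$$\min_{\mathcal C}Fp\le-c\|p\|_\infty,\qquad\min_{\mathcal B}p'\le-c\|p'\|_\infty.$$

Now give $u$ the field $h_u=1$ and two latent neighbors, with
$$J_{u1}=2,\quad L_1=-\lambda a,\qquad J_{u2}=-1,\quad L_2=\lambda(b-a).$$
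Let $\mu^\lambda(v)$ be the conditional mean given by (1). The next lemma says that $\mu^\lambda$ has sign $F$ on the corner, and is much larger there than on the bulk.

**Lemma 10.** *As $\lambda\to\infty$, we have $F\mu^\lambda=\Omega(e^{-2\lambda R})$ on $\mathcal C$ and $|\mu^\lambda|=O(e^{-2\lambda NM})$ on $\mathcal B$.*

*Proof of Theorem 4.* Consider the linear space
$$\mathcal V=\{p'+\mu^\lambda p:\ p\in\mathcal P,\ p'\in\mathcal P_0\}.$$
Suppose that $p'+\mu^\lambda p\ge0$ everywhere. Evaluate this at the two points provided by Lemma 9. By Lemma 10, the point in the corner gives
$$\|p'\|_\infty\ge c_1e^{-2\lambda R}\|p\|_\infty,$$
and the point in the bulk gives
$$\|p'\|_\infty\le c_2e^{-2\lambda NM}\|p\|_\infty.$$
The positive constants $c_1,c_2$ do not depend on $\lambda$, $p$ or $p'$. Since $NM>R$, we can fix $\lambda$ so large that these inequalities force $p=p'=0$.

Thus $\mathcal V$ contains no nonzero nonnegative function. By Stiemke's theorem of the alternative, some strictly positive distribution $\pi$ on $\{-1,1\}^r$ is orthogonal to $\mathcal V$. Averaging $\pi$ over permutations of $z$ and of $z'$ preserves this property, so we may assume that $\pi$ is invariant. For $|S|\le k$, the symmetrization of $\chi_S$ lies in $\mathcal P$, and it lies in $\mathcal P_0$ if $S\ne\emptyset$. Hence $\pi$ is $k$-wise uniform, and $\mathbb E_\pi[\mu^\lambda\chi_S]=0$ for $|S|\le k$.

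Finally, let $H(v,x_u)$ be the factor contributed by the field of $u$ and its two latent neighbors. The function $\pi(v)/(H(v,1)+H(v,-1))$ is strictly positive. Up to a constant, it is therefore realized by fields on $V$ and latent variables not adjacent to $u$. In the combined RBM, $V$ has law $\pi$ and $\mu_u=\mu^\lambda$, which is nonzero on $\mathcal C$. ∎

## 5 Making predictions when all observed degrees are at most two

The neighbors of $u$ in Theorem 4 have large degree. We lower it with the familiar device of replacing a variable by a tree of strongly coupled copies. Let $T_m$ be the map that repeats every coordinate except $u$ exactly $2m-1$ times.

**Lemma 11.** *Take an RBM with $n$ observed variables, $m\ge1$ latent variables, width $\beta^*$ and $\Delta_u\le2$. For every $\rho\in(0,1)$ there is an RBM whose observed marginal is within total variation distance $\rho$ of the law of $T_m(X)$. Its observed degrees are at most two, its latent degrees are at most $\max(d,3)$, and its width is at most $3\beta^*+\frac32\log(3nm/\rho)$.*

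### 5.1 Statistical query algorithms

Applying Lemma 11 to the family of Theorem 5 gives our second lower bound. The lemma and the theorem are proved in Appendix C.

**Theorem 12.** *For every $k\geq1$ there is an $\epsilon>0$ and, for infinitely many $n$, a family of RBMs on $n$ observed variables with observed degrees at most two, $d=O(k)$, and width $O(k\log n)$, with the following property. Any SQ algorithm that predicts $X_u$ with error $\epsilon$ with probability at least $1/2$ on every member has $Q/\tau^2=\Omega_k(n^{k+1})$.*

Here $D<2d$, so exhaustive search over neighborhoods takes time $\tilde O(n^{2d})$ and the exponent has the right order. If $s$ were bounded in place of the observed degree, Theorem 6(b) would give an exponent independent of $d$.

### 5.2 General algorithms

We use the short-secret form [2] of Regev's problem [19].

**Definition 13.** Let $q=q(\kappa)$ be an integer with $q=\kappa^{\omega(1)}$ and $\log q\le\mathrm{poly}(\kappa)$. Let $\mathcal E$ be a distribution on the integers in $[-B,B]$, where $B\le\mathrm{poly}(\kappa)$. For a secret $z\sim\mathcal E^\kappa$, an LWE sample is $(a,\ a\cdot z+e\bmod q)$, where $a\in\mathbb Z_q^\kappa$ is uniform and $e\sim\mathcal E$. We say that *LWE is hard for modulus $q$* if, for some such $\mathcal E$, no polynomial-time algorithm distinguishes these samples from uniform ones with constant advantage.

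**Theorem 14.** *Suppose that LWE is hard for modulus $q$. Then there is a family of RBMs with $n=\mathrm{poly}(\kappa)$, observed degrees at most two, and width $q^{O(1)}$, on which no polynomial-time algorithm outputs an efficiently computable predictor of error $1/n$ with probability $2/3$.*

After division by $q$, LWE samples lie near parallel hyperplanes $w\cdot v=j$, $j\in\mathbb Z$, like the parallel pancakes of [6, 10]. We move each sample by a tiny amount, in a direction correlated with a random label. This alone would make the label a sawtooth function of $w\cdot v$, with many teeth.

We then multiply the sample by a random scalar close to one. This blurs every hyperplane *except the one through the origin*. The label remains predictable only near that hyperplane, and a single tooth can be described by two latent variables.

To make this precise, set
$$\delta=q^{-1/4},\qquad\sigma=\delta^2,\qquad\eta=\delta^3,\qquad K=\kappa B+1,\qquad w=(-z,1),$$
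so that $\|w\|_1\le K$. A quantity is *negligible* if it is $\kappa^{-\omega(1)}$, uniformly in $z$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and define
$$f_0(t,x_u)=\sum_{c=\pm1}\frac{e^{cx_u}}{2\cosh1}\,\varphi_\eta(t-c\eta)=\frac{\varphi_\eta(t)\cosh(t/\eta+x_u)}{\sqrt e\,\cosh1},\tag{4}$$
$$f_j(t,x_u)=\varphi_{|j|\sigma}(t-j)\quad(j\ne0),\qquad f=\frac12\sum_{|j|\le K}f_j.$$

Put $\ell=\lceil2\log_2q\rceil$. Divide the cube $\mathcal Q=[-\frac12,\frac12]^{\kappa+1}$ into cells of side $2^{-\ell}$, and let $\mathcal G$ be the set of their centers. Each coordinate of $v\in\mathcal G$ has the form $\sum_{l=1}^\ell2^{-l-1}x_l$, with *bits* $x_l\in\{-1,1\}$. Let $P_z$ be the distribution on $\mathcal G\times\{-1,1\}$ proportional to $f(w\cdot v,x_u)$. The next two lemmas are proved in Appendix D.

**Lemma 15.** *There is a randomized polynomial-time map from $\mathbb Z_q^{\kappa+1}$ to $\mathcal G\times\{-1,1\}$ with the following properties. On a uniform input, $x_u$ is uniform and independent of $v$. On an LWE sample with secret $z\ne0$, the output is within negligible total variation distance of $P_z$. Moreover, for $z\neq 0$,*
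$$\mathbb E_{P_z}[x_u\operatorname{sgn}(w\cdot v)]=\Omega(1/K).$$

**Lemma 16.** *For $z\ne0$, draw $(v,x_u)\sim P_z$, and list the bits of $v$, their pairwise products, and $x_u$. This list is within negligible total variation distance of the observed marginal of an RBM with $\Delta_u=2$ and width $q^{O(1)}$. The number of latent variables is $\mathrm{poly}(\kappa)$ and does not depend on $z$.*

*Proof of Theorem 14.* The case $z=0$ can be recognized directly from the samples, so assume that $z\ne0$. Apply Lemma 11, with $\rho=2^{-\kappa}$, to the RBM of Lemma 16. By Lemma 15, we can turn LWE samples into samples from the resulting RBM, up to negligible error, without knowing $z$. By the last part of that lemma and the Cauchy–Schwarz inequality, this RBM has $\mathbb E\mu_u^2\ge c/K^2$ for an absolute constant $c>0$. Add isolated variables until $1/n\le c/(2K^2)$.

Run the supposed learner on transformed samples, and estimate $\mathbb E[X_u\hat\mu]$ from $O(K^4)$ fresh ones. For LWE samples, (2) shows that this expectation is at least $c/(4K^2)$, up to a negligible term, with probability $2/3-o(1)$. For uniform samples it is zero. This distinguishes the two cases with constant advantage. ∎

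## References

[1] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. STOC 2026.

[2] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO 2009.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[4] G. Bresler, R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. arXiv:2006.04166, 2020.

[5] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. STOC 2019.

[6] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

[7] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.

[8] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT 2022.

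[9] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.

[10] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[11] S. Goel, A. Klivans, F. Koehler. From Boltzmann machines to neural networks and back again. NeurIPS 2020.

[12] L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. NeurIPS 2017.

[13] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS 2011.

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[15] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.

[16] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.

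[17] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. NeurIPS 2013.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.

[20] A. Sherstov. The intersection of two halfspaces has high threshold degree. arXiv:0910.1862.

[21] A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. arXiv:0910.4224.

[22] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.

[23] Learning intersections of two halfspaces. arXiv:2612.19653, 2026.

## A Proofs of the lemmas in Section 4

### A.1 Proof of Lemma 7

By [20, Theorem 1.10], any polynomial that strictly agrees in sign with the conjunction of two majorities, on disjoint sets of $R_0$ bits, has degree $\Omega(\log R_0)$. So there is an odd $R_0\le2^{O(k)}$ such that no $p(a,b)$ of degree at most $k$ has $Fp>0$ at all pairs of odd integers in $[-R_0,R_0]$. By Gordan's theorem [20, Theorem 2.2], some distribution on these pairs satisfies $\mathbb E[Fp]=0$ for every such $p$. Fix a point $(a_0,b_0)$ in its support.

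Let $R=(k+1)R_0$, and suppose that $Fp\ge0$ on $\mathcal A^2$. For $1\le i,j\le k+1$, the function $F(a,b)\,p(ia,jb)$ is nonnegative on the support and has expectation zero. Hence $p(ia_0,jb_0)=0$. A polynomial of degree at most $k$ that vanishes on a $(k+1)\times(k+1)$ grid is zero. ∎

### A.2 Proof of Lemma 8

Let $N=Ck$ and $N_k=\sum_{i\le k}\binom Ni\le(eC)^k$. Since $M\le2^{O(k)}$, a large integer constant $C\geq3$ gives $18M^2N_k^4\le2^N$.

Choose $w$ uniformly at random, and put $e_a=M\mathbf 1_{\mathcal X_a}-1$. Then $e_a(x)$ has mean zero and variance $M-1$. Because $M$ is an odd prime, $e_a(x)$ and $e_a(x')$ are independent unless $x'=\pm x$. Thus
$$\mathbb E_w\,\hat e_a(S)^2\le2M\cdot2^{-N}.$$
Sum this over the $M$ residues and the at most $N_k^2$ sets of size at most $2k$. We obtain a $w$ for which $|\hat e_a(S)|\le1/(3N_k)$ for all $a$ and all $|S|\le2k$.

Fix $a$, and let $G_{S,T}=\hat e_a(S\triangle T)$ for $|S|,|T|\le k$. This matrix has $\ell_1$ operator norm at most $1/3$, so $I+G$ is invertible. If $p$ has degree at most $k$, the Fourier coefficients of $(1+e_a)p$ up to degree $k$ form the vector $(I+G)\hat p$. If $p$ vanishes on $\mathcal X_a$, then $(1+e_a)p=0$, and so $p=0$.

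Next, solve $(I+G)\hat p=\mathbf 1_\emptyset$. The Neumann series gives $\|\hat p-\mathbf 1_\emptyset\|_1\le1/2$, so $p\ge1/2$ everywhere. Then $(1+e_a)p$ is the density of a $k$-wise uniform distribution whose support is exactly $\mathcal X_a$. ∎

### A.3 Proof of Lemma 9

By compactness of the unit spheres, it suffices to show that both minima are negative for nonzero functions.

**The corner.** Suppose that $p\in\mathcal P$ and $Fp\ge0$ on $\mathcal C$. By symmetry, $p$ is a polynomial of total degree at most $k$ in $x,x',|z|,|z'|$. An affine change of variables gives
$$p(v)=\tilde p(x,x',a(v),b(v)),\qquad\deg\tilde p\le k.$$

Fix $(a,b)\in\mathcal A^2$. For $x\in\mathcal X_a$ we have $|a-w\cdot x|<(N+1)M$. Hence $N+(a-w\cdot x)/M$ is an integer in $[0,2N]$, and choosing $|z|$ equal to it gives $a(v)=a$. The same holds for $x'\in\mathcal X_{-b}$. Therefore
$$F(a,b)\,\tilde p(x,x',a,b)\ge0\qquad\text{on }\mathcal X_a\times\mathcal X_{-b}.\tag{5}$$

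Let $\bar p(a,b)$ be the average of $\tilde p$ over uniform $x,x'$. It is a polynomial of degree at most $k$. It also equals the average of $\tilde p$ under the product of the two distributions from Lemma 8. So $F\bar p\ge0$ on $\mathcal A^2$, and Lemma 7 gives $\bar p=0$.

These distributions have full support, so equality holds throughout (5). Applying Lemma 8 to one block at a time shows that $\tilde p(x,x',a,b)=0$ for all $x,x'\in\{-1,1\}^N$. This holds for every $(a,b)\in\mathcal A^2$, and $|\mathcal A|>k$. Hence $p=0$.

**The bulk.** A nonconstant function of degree at most $k$ exceeds its uniform mean with probability at least $e^{-2k}/4$ [18, Theorem 9.24]. So a nonzero $p'\in\mathcal P_0$ is negative with at least this probability. By Hoeffding's inequality, the complement of $\mathcal B$ has probability at most $2e^{-3N/2}<e^{-2k}/4$. Thus $p'$ is negative somewhere on $\mathcal B$. ∎

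### A.4 Proof of Lemma 10

Write
$$\theta_c(t)=\psi_c(t)+c=\frac12\log\frac{1+e^{2t+2c}}{1+e^{2t-2c}}.$$
For $c\in\{1,2\}$, this function increases from $0$ to $2c$ and is $\Theta(\min(1,e^{2t}))$. By (1),
$$\mu^\lambda=\tanh\big(\theta_2(-\lambda a)-\theta_1(\lambda(b-a))\big).$$
There are three cases on the corner.

- If $a<0$, the first term tends to $4$ and the second is less than $2$.
- If $a>0>b$, the first term is $\Theta(e^{-2\lambda a})$ and the second is $O(e^{-2\lambda(a+1)})$.
- If $a,b>0$, the first term is $O(e^{-2\lambda a})$ and the second is $\Omega(e^{-2\lambda(a-1)})$.

In each case the difference has sign $F$ and magnitude $\Omega(e^{-2\lambda R})$. On the bulk, $a\ge NM$ and $b\le-NM$, so both terms are $O(e^{-2\lambda NM})$. ∎

## B Proof of Theorem 6

For $S\not\ni u$, let $\mu_S=\mathbb E[X_u\mid X_S]$ and $\mathcal L(S)=\mathbb E(X_u-\mu_S)^2$. Then
$$\mathcal L(S)-\mathcal L(S\cup I)=\mathbb E(\mu_{S\cup I}-\mu_S)^2.$$
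We claim that there is a $c\in(0,\epsilon]$, depending only on the stated parameters, with the following property. Whenever $\mu_S$ has error greater than $\epsilon/2$, some $I$ with $|I|\le K$ decreases $\mathcal L$ by at least $c$.

In case (a), $\mu_u$ is a monotone $1$-Lipschitz function of an affine form $L$, whose coefficients have $\ell_1$ norm at most $\beta^*$. As in [13], monotonicity gives $\operatorname{Var}(\mu_u\mid X_S)\le|\operatorname{Cov}(\mu_u,L\mid X_S)|$. Hence
$$\frac\epsilon2\le\mathbb E\,|\operatorname{Cov}(X_u,L\mid X_S)|\le\beta^*\max_{i\neq u}\mathbb E\,|\mu_{S\cup\{i\}}-\mu_S|,$$
which proves the claim.

In case (b), the mutual information proxy of [4] can be written as
$$\nu_{u,I|S}=2^{-|I|-1}\,\mathbb E|\mu_{S\cup I}-\mu_S|.$$
For $I_0=\Gamma(u)\setminus S$ we have $\mu_{S\cup I_0}=\mu_u$, so $\nu_{u,I_0|S}\ge2^{-D-3}\epsilon$. Lemma 10 of [4] gives an $I\subseteq I_0$ with $|I|\le2^{s_u}$ and $\nu_{u,I|S}\ge c'\nu_{u,I_0|S}$. The constant $c'>0$ depends only on $s_u$ and $D$. (That lemma is stated with $s$, but its proof counts only latent variables adjacent to $I_0$.) The claim follows.

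Now estimate all marginals on $\lceil K(2/c+1)\rceil+1$ variables to within $c/32$ in $\ell_1$. This takes $C\log(n/\omega)$ samples. It determines the square loss of every predictor on at most $K(2/c+1)$ variables to within $c/8$.

Start from $S=\emptyset$, and add a set of size at most $K$ as long as one lowers the minimum empirical loss by at least $c/2$. There are at most $2/c$ additions. At the end, every true decrease is less than $c$, so $\mu_S$ has error at most $\epsilon/2$. The empirical minimizer on $S$ has error at most $\epsilon/2+c/4\le\epsilon$. ∎

## C Proofs for the reduction to degree two

### C.1 Proof of Lemma 11

Replace each observed variable $i\ne u$ by the following tree. Take new latent variables $Z_{i1},\dots,Z_{im}$, and join consecutive ones through $m-1$ new observed variables. Attach a further observed variable $X_{ij}$ to each $Z_{ij}$. Give every tree edge the weight
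$$\Lambda=\beta^*+\tfrac12\log(3nm/\rho).$$
Join $X_{ij}$ to $Y_j$ with weight $J_{ij}$, and put the field $h_i$ on $X_{i1}$. The degree bounds hold by construction, and the width is at most $3\Lambda$.

Conditioned on every tree being constant, the observed variables have exactly the law of $T_m(X)$. Suppose that the endpoints of a given tree edge disagree. Negating the tree on one side of that edge is an injection that increases the log-weight by at least $2\Lambda-2\beta^*$. So the disagreement has probability at most $\rho/(3nm)$. There are fewer than $3nm$ tree edges, and a union bound completes the proof. ∎

### C.2 Proof of Theorem 12

Apply Lemma 11 to each $P_\iota$ with $\rho=n^{-k-1}$. The new model has $\Theta_k(n)$ observed variables, and width $O(k\log n)$ for large $n$. The expectation of any query $\phi$ is within $2\rho$ of $\mathbb E_{P_\iota}[\phi\circ T_m]$.

Suppose that $Q/\tau^2\le c_kn^{k+1}$ with $c_k\le1$. Then $\tau\ge4\rho$ for large $n$. Answer each query by $\mathbb E_{\mathcal U}[\phi\circ T_m]$. By (3), applied with $\tau/2$, all answers are valid with probability at least $0.9$ when $c_k$ is small enough. As before, the resulting predictor has $\mathbb E[X_u\hat\mu]\le\epsilon+2\rho$ with probability $1-o(1)$.

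Let $\mu^*$ be the original conditional mean, evaluated on one copy of each variable. In the new model,
$$\mathbb E\mu_u^2\ge\mathbb E[2X_u\mu^*-(\mu^*)^2]\ge4\epsilon-6\rho.$$
By (2), the error is at least $2\epsilon-10\rho>\epsilon$. ∎

## D Proofs of the lemmas in Section 5.2

Throughout, $t=w\cdot v$, and $\kappa$ is large. Any polynomial in $\kappa$ times a fixed positive power of $\delta$ is negligible.

### D.1 Proof of Lemma 15

Given $(a,b)\in\mathbb Z_q^{\kappa+1}$, draw a uniform sign $x_u$, and draw $\zeta$ from the density $f_0(\cdot,x_u)$. Independently, draw $U$ uniformly from $[0,1)^{\kappa+1}$ and $\xi\sim\mathcal N(0,\sigma^2)$. Set
$$v=\frac{(a,b)+U}{q}+(0,\dots,0,\zeta)\pmod 1,$$
with representatives in $\mathcal Q$. Output $x_u$ and the point of $\mathcal G$ nearest to $(1+\xi)v$. Polynomially many bits of precision implement this with negligible error.

If $(a,b)$ is uniform, then $v$ is uniform on $\mathcal Q$ and independent of $(x_u,\xi)$. This proves the first assertion.

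For the second, we use the following bound. For a box with side lengths $l_1,\dots,l_{\kappa+1}$ and any $i$ with $w_i\ne0$, integrating first along coordinate $i$ gives
$$\int_{\text{box}}|G(w\cdot v)|\,dv\le\|G\|_{L^1(\mathbb R)}\prod_{i'\ne i}l_{i'}.\tag{6}$$
Since $z\ne0$, there are at least two choices of $i$. We condition on $x_u$ and proceed in four steps.

**Removing the LWE error.** The first $\kappa$ coordinates of $v$ are uniform, and
$$w\cdot v\equiv\zeta+(e+w\cdot U)/q\pmod1.$$
Shifting $\zeta$ by at most $(B+K)/q$ changes its law by $O((B+K)/(q\eta))=O(K\delta)$. So, up to negligible error, $v$ has density $\sum_{j\in\mathbb Z}f_0(t-j,x_u)$ on $\mathcal Q$. Because $|t|\le K/2$, the terms with $|j|>K$ are negligible.

**Scaling.** Except with negligible probability, $|\xi|\le\delta$. Let $f_{j,\xi}$ be the density of $(1+\xi)(j+\zeta)$ given $\xi$. Up to the errors above, $(1+\xi)v$ has density
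$$(1+\xi)^{-\kappa}\sum_{|j|\le K}f_{j,\xi}(t)\qquad\text{on }(1+\xi)\mathcal Q.$$
The prefactor is $1+O(\kappa\delta)$. The symmetric difference of $(1+\xi)\mathcal Q$ and $\mathcal Q$ is covered by $2(\kappa+1)$ boxes, each with one side of length $O(\delta)$. Apply (6) to each box, with $i$ different from its thin direction. This shows that dropping the prefactor and changing the domain to $\mathcal Q$ costs $O(\kappa K\delta)$ in $L^1$.

**Averaging over $\xi$.** The average of $f_{j,\xi}$ is the density of $(1+\xi)(j+\zeta)$. For $j=0$, it is within $O(\sigma)$ of $f_0$ in $L^1$. For $j\ne0$, condition on $\zeta$. The law is then $\mathcal N(j+\zeta,(j+\zeta)^2\sigma^2)$, which is within $O(|\zeta|/\sigma)$ of $\mathcal N(j,j^2\sigma^2)$. The expected distance is $O(\eta/\sigma)=O(\delta)$. By (6), the joint density of $((1+\xi)v,x_u)$ is therefore within negligible $L^1$ distance of $\mathbf 1_{\mathcal Q}\cdot f(t,x_u)$.

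**Rounding.** Within one cell, $f$ varies by $O(K^2\eta^{-2}2^{-\ell})=O(K^2\delta^2)$. So the output probabilities are within negligible $\ell_1$ distance of $f/|\mathcal G|$. In particular, $f/|\mathcal G|$ has total mass $1$ up to a negligible term. This proves the second assertion.

For the last assertion, let $\varrho$ be the density of $w\cdot v$ for uniform $v\in\mathcal Q$. It is even and log-concave, is at most $1$, and is supported in $[-K/2,K/2]$. Hence $1\le\frac12+K\varrho(\frac14)$, and so $\varrho\ge1/(2K)$ on $[-\frac14,\frac14]$. Only $f_0$ depends on $x_u$, so (4) gives
$$\int_{\mathcal Q}\sum_{x_u}x_u\operatorname{sgn}(t)f(t,x_u)\,dv=\frac{\tanh1}{\sqrt e}\int\varrho(t)\,\varphi_\eta(t)\,|\sinh(t/\eta)|\,dt=\Omega(1/K).$$
Rounding changes the sign of $t$ only if $|t|\le K2^{-\ell}$. By (6), this event has negligible mass. ∎

### D.2 Proof of Lemma 16

The observed variables are the bits $x_i$ of $v$, a variable $x_{ii'}$ for each pair $i<i'$, and $x_u$. Call a configuration *consistent* if $x_{ii'}=x_ix_{i'}$ for all pairs. As in [16, 22], the purpose of the products is to make quadratic functions affine: on consistent configurations, every quadratic polynomial in $t$ is an affine function of the observed variables other than $u$.

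**The two neighbors of $u$.** These contribute, up to a constant, the factor
$$H(t,x_u)=\cosh(t/\eta+x_u)\,\cosh(t/\delta-x_u).$$

**One latent variable for each hyperplane.** Put $A=\delta^{-7/2}$, and define
$$G_0(t)=\frac{\varphi_\eta(t)}{\sqrt e\,\cosh^21},\qquad G_j(t)=4\,\varphi_{|j|\sigma}(t-j)\,e^{-\operatorname{sgn}(j)(1/\eta+1/\delta)t}\quad(j\ne0).$$
Each $\log G_j$ is quadratic in $t$, so the factor $1+e^AG_j$ costs one latent variable. On consistent configurations, the weight so far is proportional to
$$W=e^{-A}H\prod_{|j|\le K}(1+e^AG_j).$$
We show that $W=2f$, up to a negligible relative error and a negligible additive error, for all $|t|\le K/2$.

Let $j$ be an integer nearest to $t$. For $i\ne j$ we have $|t-i|\ge1/2$, so
$$\max(\log G_i,\ \log f_i)\le-\frac{\delta^{-4}}{8K^2}+O(K\delta^{-3})\le-2A.$$
Also $\log H=O(K\delta^{-3})$, so $e^{-A}H$ is negligible. It remains to compare $HG_j$ with $f_j$.

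If $j\ne0$, then $|t|\ge1/2$ and $t$ has the sign of $j$. The dependence on $x_u$ cancels to leading order:
$$H=\tfrac14e^{(1/\eta+1/\delta)|t|}\big(1+O(e^{-1/\delta})\big).$$
Thus $HG_j=f_j\cdot(1+O(e^{-1/\delta}))$.

If $j=0$, then (4) gives
$$HG_0=f_0\cdot\frac{\cosh(t/\delta-x_u)}{\cosh1}.$$
For $|t|\le\delta^2$, the ratio is $1+O(\delta)$. For $\delta^2<|t|\le1/2$, the ratio is at most $e^{1/\delta}$, while $f_0\le\eta^{-1}e^{-(1/\delta-1)^2/2}$. In that range both $HG_0$ and $f_0$ are negligible.

By the proof of Lemma 15, $f/|\mathcal G|$ has total mass negligibly close to $1$. So the distribution on consistent configurations proportional to $W$ is within negligible distance of the required one.

**Enforcing consistency.** For each pair $i<i'$ and each of the four vectors $c\in\{-1,1\}^3$ with $c_1c_2c_3=1$, add the factor
$$1+\exp\big(\Lambda(c_1x_i+c_2x_{i'}+c_3x_{ii'}-2)\big).$$
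If $x_{ii'}=x_ix_{i'}$, the product of the four factors is the constant $(1+e^\Lambda)(1+e^{-3\Lambda})^3\ge e^\Lambda$. Otherwise it is at most $16$.

The logarithm of the product of all earlier factors is bounded in absolute value, on every configuration, by some $\Lambda_0=q^{O(1)}$. Let $n_0$ be the number of observed variables, and take $\Lambda=2\Lambda_0+n_0+\kappa$. Inconsistent configurations then have total probability at most $16e^{-\kappa}$, and the relative weights of consistent configurations are unchanged.

All weights are $q^{O(1)}$, the number of latent variables is a fixed polynomially bounded function of $\kappa$, and only the first two latent variables are adjacent to $u$. ∎
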